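# Weighted Sum Rates of Generalized Gaussian Multiterminal Source Coding in the High-Resolution Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized Gaussian multiterminal source coding is studied for any number of sources with positive definite covariance, arbitrarily overlapping encoders, and small average mean squared error $d$. For rate weights $1+\nu_m d$ with fixed $\nu_m$, the minimum weighted sum rate is determined up to $o(d^2)$. Equal weights give the conjecture of Xie, Tu, Zhou, and Chen. Unequal weights show how much of the gap to centralized coding is recovered by additional encoders with rates proportional to $d$. For weights of bounded ratio, Gaussian Berger–Tung coding is within $O(d^2)$ of the optimum. If, in addition, the weights are separated by a sufficiently large multiple of $d$, apart from ties at the smallest weight, then it is exactly optimal and attains every optimal rate tuple.

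## I. Introduction

Suppose that $L$ correlated sources are compressed by $M$ encoders. Each encoder has access to a prescribed subset of the sources, called its view, and a single decoder estimates all the sources from the $M$ messages. Views may overlap, as they do when neighbouring sensors record some of the same signals. We consider jointly Gaussian sources with covariance matrix $\Gamma\succ0$, under a constraint $d$ on the average mean squared error.

If one encoder sees everything, the minimum rate $r_C(d)$ is given by reverse water-filling [2]. If the views are disjoint, the natural scheme is that of Berger and Tung [3], [4], and the sum-rate loss vanishes as $d\downarrow0$ [5]. With Gaussian test channels this scheme achieves the rate region for two scalar sources [6], [7]. For more sources with disjoint views, it achieves the minimum sum rate [8] and each fixed supporting hyperplane of the rate region [9] at high resolution. A low-distortion characterization for two finite-alphabet sources of full support was recently obtained in [10].

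Less is known when the views overlap, and for discrete sources common components can make Berger–Tung coding suboptimal [11]. In the Gaussian case, Chen, Etezadi, and Khisti [12] determined when the sum rate equals $r_C(d)$ at high resolution, and symmetric systems were analysed in [13]. Xie, Tu, Zhou, and Chen [1] conjectured that the minimum sum rate for a family of views $\mathbb S$ satisfies

$$r_{\mathbb S}(d)-r_C(d)=\frac12\sum_{(i,k)\in\mathcal E(\mathbb S)}\theta_{ik}^2\,d^2+o(d^2).\tag{1}$$

Here $(\theta_{ik})=\Gamma^{-1}$, and $\mathcal E(\mathbb S)$ is the set of pairs $i<k$ contained in no view. Their main theorem establishes (1) for $L\le3$.

Formula (1) removes the loss due to a pair as soon as some encoder sees both of its members. It does not say how much rate that encoder needs, or what happens when its rate is limited or costly. To answer these questions we extend (1) from the sum rate to weighted sum rates, for all $L$ and all views.

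Theorem 1 gives the expansion up to $o(d^2)$ for weights $1+\nu_md$ with fixed $\nu_m$. The sum in (1) is replaced by a semidefinite program, and (1) is the case $\nu=0$. It follows that an additional encoder of rate $cd$ that sees only an uncovered pair $(i,k)$ changes $\theta_{ik}^2$ to $(|\theta_{ik}|-c)_+^2$. Theorem 2 treats weights of bounded ratio at small $d$. It bounds the loss of Gaussian Berger–Tung coding by $O(d^2)$, and it identifies all optimal rate tuples exactly under a separation condition that includes equal weights.

The converse uses three established ideas: an auxiliary observation that makes sources conditionally independent [7], [14], the comparison of optimal and linear estimation [8], and entropy bounds obtained from estimation errors [9], [15]. The new step is to extract from an arbitrary code one positive semidefinite matrix per encoder, approximately supported on its view and charged to its rate. We do this by giving the decoder a noisy copy of the sources, at a noise level chosen by a pigeonhole argument in the spirit of [16].

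Section II contains the definitions and results. Theorems 1 and 2 are proved in Sections III and IV, and Section V concludes. The lemmas are proved in the appendices.

*Notation:* $A_{T,P}$ is the submatrix of $A$ with rows in $T$ and columns in $P$. We write $A_T=A_{T,T}$ and $A_T^{-1}=(A_T)^{-1}$. A matrix is *supported on* $T$ if it vanishes outside $T\times T$. Submatrices are padded with zeros when needed, and empty determinants equal 1. The symbols $\preceq$ and $\|\cdot\|$ denote the semidefinite order and the operator norm, $x_+=\max\{x,0\}$, and $\mathbf 1$ is the all-ones vector. For a block $U=(U(1),\dots,U(n))$, $\operatorname{cov}(U|\omega)$ is the covariance matrix of $U(t)-\mathbb E[U(t)|\omega]$, averaged over $t$. Logarithms are natural.

## II. Problem Definition and Main Results

Let $X(t)=(X_1(t),\dots,X_L(t))^\top$, $t\ge1$, be i.i.d. zero-mean Gaussian vectors with covariance $\Gamma\succ0$, and put $\Theta=\Gamma^{-1}$. The views $\mathcal S_1,\dots,\mathcal S_M$ are nonempty sets with union $\{1,\dots,L\}$. They may be nested or repeated. For small $d$ we have $r_C(d)=\frac12\log(\det\Gamma/d^L)$.

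**Definition 1.** A code of length $n$ consists of messages $W_m$, $m=1,\dots,M$, where $W_m$ is a function of $(X_{\mathcal S_m}(t))_{t\le n}$ with values in a finite set $\mathcal C_m$. Its rates are $\frac1n\log|\mathcal C_m|$ and its distortion is $\frac1L\operatorname{tr}\operatorname{cov}(X|W_1,\dots,W_M)$. The region $\mathcal R(d)$ consists of the tuples $R$ such that, for every $\epsilon>0$, some code has rates at most $R_m+\epsilon$ and distortion at most $d+\epsilon$. For positive weights $w$, let
$$r(d;w)=\min_{R\in\mathcal R(d)}w\cdot R .$$

Thus $r_{\mathbb S}(d)=r(d;\mathbf 1)$. By time sharing with a fixed code of distortion at most $d/2$, we may require the codes in Definition 1 to have distortion at most $d$.

**Definition 2.** A *test channel* is a tuple of matrices $\Lambda_m\succeq0$, with $\Lambda_m$ supported on $\mathcal S_m$. The region $\mathcal R_G(d)$ consists of the tuples $R$ for which there is a test channel such that $K=\Theta+\sum_m\Lambda_m$ satisfies $\operatorname{tr}K^{-1}\le Ld$ and

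$$\sum_{m\in\mathcal A}R_m\ge\frac12\log\frac{\det K}{\det(\Theta+\sum_{m\notin\mathcal A}\Lambda_m)},\qquad\mathcal A\subseteq\{1,\dots,M\}.\tag{2}$$

Let $r_G(d;w)$ be the infimum of $w\cdot R$ over $\mathcal R_G(d)$.

The following is the Berger–Tung bound for the auxiliary vectors $\Lambda_m^{1/2}X+N_m$, with independent standard Gaussian noises $N_m$.

**Proposition 1** ([3], [4]; see also [9]). *We have $\mathcal R_G(d)\subseteq\mathcal R(d)$. For any test channel, (2) is satisfied by the corner point*

$$R_m=\frac12\log\frac{\det(\Theta+\Lambda_1+\dots+\Lambda_m)}{\det(\Theta+\Lambda_1+\dots+\Lambda_{m-1})},\qquad m=1,\dots,M.\tag{3}$$

We label the encoders in order of nondecreasing weight and set
$$T_j=\mathcal S_1\cup\dots\cup\mathcal S_j,\qquad P_j=T_j^c,\qquad\Sigma_j=\Theta_{T_j}-\Gamma_{T_j}^{-1}\succeq0 .$$
Given $0=\nu_1\le\dots\le\nu_M$, define
$$\pi_\ell=\min\{\nu_m:\ell\in\mathcal S_m\},\qquad\bar\pi=\frac1L\sum_\ell\pi_\ell,\qquad\mathcal F_m=\{\ell\in\mathcal S_m:\pi_\ell<\nu_m\}.$$
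So $\mathcal F_m$ contains the sources in $\mathcal S_m$ that a strictly cheaper encoder also sees. Let $\mathcal E_\nu$ be the set of pairs $i<k$ such that $\{i,k\}\subseteq\mathcal F_m$ for every $m$ with $\{i,k\}\subseteq\mathcal S_m$. Put

$$\Psi(\nu)=\min\ \frac12\sum_{(i,k)\in\mathcal E_\nu}\Big(\theta_{ik}+\sum_m(B_m)_{ik}\Big)^2+\frac12\sum_m\sum_{\ell\in\mathcal F_m}(\nu_m-\pi_\ell)(B_m)_{\ell\ell},\tag{4}$$

where the minimum is over $B_m\succeq0$ supported on $\mathcal F_m$. Finally, let

$$b(d;\nu)=r_C(d)+\frac d2\sum_{j=1}^{M-1}(\nu_{j+1}-\nu_j)\Big(\log\frac1{d^{|P_j|}\det\Theta_{P_j}}+d\operatorname{tr}\Sigma_j\Big)-\frac{d^2}4\sum_\ell(\pi_\ell-\bar\pi)^2.\tag{5}$$

**Theorem 1.** *For all $L$, all $\Gamma\succ0$, all views, and all fixed $0=\nu_1\le\dots\le\nu_M$,*

$$r(d;\mathbf 1+d\nu)=b(d;\nu)+\Psi(\nu)\,d^2+o(d^2)\qquad(d\downarrow0).\tag{6}$$

*The same expansion holds for $r_G(d;\mathbf 1+d\nu)$.*

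*Proof:* See Section III. ∎

For $\nu=0$, every $\mathcal F_m$ is empty, $\mathcal E_\nu=\mathcal E(\mathbb S)$, and $b=r_C$. This gives the first corollary.

**Corollary 1.** *The conjectured formula (1) holds for every $L$.*

**Corollary 2.** *Suppose that $\mathbb S_0=\{\mathcal S_1,\dots,\mathcal S_{M_0}\}$ already covers all the sources, and fix $c_m>0$ for $m>M_0$. The minimum sum rate over $\mathcal R(d)$ subject to $R_m\le c_md$, $m>M_0$, equals $r_C(d)+\psi(c)d^2+o(d^2)$, where*

$$\psi(c)=\min\ \frac12\sum_{(i,k)\in\mathcal E(\mathbb S_0)}\Big(\theta_{ik}+\sum_{m>M_0}(B_m)_{ik}\Big)^2\tag{7}$$

*and the minimum is over $B_m\succeq0$ supported on $\mathcal S_m$ with $\operatorname{tr}B_m\le2c_m$.*

*Proof:* See Appendix G. ∎

**Remark 1.** Suppose that the views of the rate-limited encoders are distinct pairs in $\mathcal E(\mathbb S_0)$, with limits $c_{ik}d$. Put $c_{ik}=0$ for the remaining pairs. Then
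$$\psi(c)=\frac12\sum_{(i,k)\in\mathcal E(\mathbb S_0)}(|\theta_{ik}|-c_{ik})_+^2 .$$
Removing a loss of order $d^2$ therefore takes a rate of order $d$ at the encoder that sees the pair.

**Theorem 2.** *Fix $\Gamma\succ0$, the views, and $\kappa\ge1$. There are $C,d_0>0$ such that the following statements hold whenever $d\le d_0$ and $1=w_1\le\dots\le w_M\le\kappa$.*

*(a) $0\le r_G(d;w)-r(d;w)\le Cd^2$.*

*(b) Suppose that $w_{j+1}-w_j\ge Cd$ for every $j$ with $w_{j+1}>1$. Then $r(d;w)=r_G(d;w)$, and every minimizer of $w\cdot R$ over $\mathcal R(d)$ belongs to $\mathcal R_G(d)$.*

*Proof:* See Section IV. ∎

**Remark 2.** Part (b) applies to $w=\mathbf 1$. For small $d$ it thus describes every way of dividing the minimum sum rate among the encoders.

For example, take the views $\{1\},\{2\},\{1,2\}$. Sum rate $r_C(d)$ forces $K=I/d$ in Definition 2, so $(\Lambda_3)_{12}=-\theta_{12}$ and $R_3\ge-\frac12\log\det(I-d\Lambda_3)$. This bound is smallest when both diagonal entries of $\Lambda_3$ equal $|\theta_{12}|$. Hence, for small $d$, the least $R_3$ compatible with centralized performance is exactly
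$$\frac12\log\frac1{1-2|\theta_{12}|d}.$$

## III. Proof of Theorem 1

From now on, random vectors stand for blocks of length $n$, and entropies and mutual informations are divided by $n$. Write $W^j=(W_1,\dots,W_j)$ and $W=W^M$.

### A. Effective Precision Matrices

The *precision* and the *defect* of $U$ given $\omega$ are
$$K(U|\omega)=\operatorname{cov}(U|\omega)^{-1},\qquad\delta(U|\omega)=\tfrac12\log\det\big(2\pi e\operatorname{cov}(U|\omega)\big)-h(U|\omega)\ge0.$$
Below, $\omega$ always consists of finite-valued messages and of Gaussian data given which $U$ is nondegenerate. Both quantities are therefore finite. For a code we write $K=K(X|W)$ and $\delta=\delta(X|W)$. Then $K\succeq\Theta$, and the distortion is at most $d$ exactly when $\operatorname{tr}K^{-1}\le Ld$.

An *observation of $U$ with precision $S$* is a block $Y(t)=EU(t)+N(t)$, where $E^\top E=S$ and $N$ is i.i.d. standard Gaussian and independent of $(U,\omega)$. By sufficiency, only $S$ matters, and the precisions of independent observations add.

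**Lemma 1.** *Let $U$ have precision $K_\omega$ and defect $\delta_\omega$ given $\omega$. Let $Y$ be an observation with precision $S$, let $T$ be a nonempty set of coordinates, and put $K'=K(U_T|\omega,Y,U_{T^c})$. Then*

$$(K_\omega+S)_T\preceq K'\preceq e^{2\delta_\omega}(K_\omega+S)_T,\tag{8}$$

$$h(U_T|\omega,Y,U_{T^c})\ge\tfrac12\log\det\big(2\pi e\,(K_\omega+S)_T^{-1}\big)-\delta_\omega.\tag{9}$$

*If $T$ contains all coordinates, then also*

$$I(U;Y|\omega)\ge\frac12\log\frac{\det K'}{\det(K'-S)}.\tag{10}$$

*Proof:* See Appendix A. ∎

Fix a code, a nonempty set $T$ of sources with complement $P$, and a $|P|\times|T|$ matrix $\beta$. Listing $T$ before $P$, set
$$V=X_P+\beta X_T,\qquad G=\begin{pmatrix}I\\-\beta\end{pmatrix},\qquad\tilde K=G^\top KG,\qquad\tilde\Theta=G^\top\Theta G.$$
Thus $\tilde K$ and $\tilde\Theta$ are the $T$-blocks of $K$ and $\Theta$ in the coordinates $(X_T,V)$. If $P$ is empty, then $V$ is absent and $G=I$.

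For $u\in(0,1]$, let $s=1/u-1$ and let $Y_u$ be an observation of $X$ with precision $sK$. Given $V$, it is an observation of $X_T$ with precision $s\tilde K$. For $0\le j\le M$, define the *effective precision* of the first $j$ messages by

$$J_j(u)=K(X_T|V,Y_u,W^j)-s\tilde K.\tag{11}$$

Also put
$$\delta_j(u)=\delta(X_T|V,Y_u,W^j),\qquad H_j=H(W|V,W^j).$$
Note that $H_j=I(X_T;W|V,W^j)$, and that $H_j$ is nonincreasing in $j$.

**Lemma 2.** *For all $j$ and all $u,u_0\in(0,1]$,*

$$\tilde\Theta=J_0(u)\preceq J_1(u)\preceq\dots\preceq J_M(u),\qquad0\preceq J_M(u)-\tilde K\preceq\frac{e^{2\delta}-1}u\tilde K,\tag{12}$$

$$H_j\ge\frac12\log\frac{\det\tilde K}{\det J_j(u)}-\delta_j(u),\tag{13}$$

$$\int_{u_0}^1\frac{\delta_j(u)}{u^2}\,du\le H_j+\frac\delta{u_0}.\tag{14}$$

*Proof:* See Appendix B. ∎

Since $\int du/u$ diverges at zero, (14) will supply a value of $u$ at which $\delta_j(u)/u$ is small. The next lemma shows that the increments of $J_j(u)$ then behave like a test channel.

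**Lemma 3.** *Fix $u$ and let $\eta_j=e^{2\delta}(e^{2\delta_j(u)}-1)\|\tilde K\|/u$.*

*(a) Suppose that $T_j\subseteq T$, and that none of $\mathcal S_1,\dots,\mathcal S_j$ contains both of the distinct sources $i,k\in T$. Then $|(J_j-\tilde\Theta)_{ik}|\le2\eta_j$.*

*(b) Let $\beta=0$ and $\emptyset\ne T'\subseteq T$. Let $J'_j$ be the matrix (11) for $T'$, again with $\beta=0$. Then $0\preceq J_j'-(J_j)_{T'}\preceq\eta_jI$.*

*(c) If $\beta=0$, the diagonal entries of $J_m-J_{m-1}$ indexed by $T\setminus\mathcal S_m$ are at most $\eta_{m-1}$.*

*Proof:* See Appendix C. ∎

### B. A Lower Bound on the Weighted Sum Rate

**Lemma 4.** *Consider a code with rates $R$ and distortion at most $d\le1/(2L\|\Theta\|)$. For $T=T_j$ and any $\beta$,*

$$\sum_{m>j}R_m\ge\frac12\log\frac{\det(\Gamma K)}{\det\big(I+\Gamma_T(\tilde K-\tilde\Theta)\big)}+H_j-2L^2\|\Theta\|\,d\,\delta.\tag{15}$$

*Proof:* See Appendix D. ∎

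Let $1=w_1\le\dots\le w_M\le\kappa$ and $\alpha_j=w_{j+1}-w_j$. Define

$$F(K)=\frac{w_M}2\log\det(\Gamma K)-\frac12\sum_{j=1}^{M-1}\alpha_j\log\det\big(I+\Gamma_{T_j}(K-\Theta)_{T_j}\big).\tag{16}$$

We have $w\cdot R=\sum_mR_m+\sum_j\alpha_j\sum_{m>j}R_m$, and
$$\sum_mR_m\ge I(X;W)=\tfrac12\log\det(\Gamma K)+\delta.$$
For small $d$, Lemma 4 with $\beta=0$ therefore gives

$$w\cdot R\ge F(K)+\frac\delta2+\sum_j\alpha_jH(W|X_{P_j},W^j).\tag{17}$$

For comparison, the corner point (3) of a test channel has weighted sum

$$\frac{w_M}2\log\det(\Gamma K)-\frac12\sum_j\alpha_j\log\det\big(I+\Gamma_{T_j}(\Lambda_1+\dots+\Lambda_j)_{T_j}\big).\tag{18}$$

Let $v_\ell=\min\{w_m:\ell\in\mathcal S_m\}$, let $\bar v$ be the mean of the $v_\ell$, and set
$$Q_0=\operatorname{diag}(\bar v/v_1,\dots,\bar v/v_L),\qquad\mathcal L(Q)=F(Q/d)+\frac{\bar v}2(\operatorname{tr}Q^{-1}-L).$$

**Lemma 5.** *The following statements hold for small $d$, uniformly over $1=w_1\le\dots\le w_M\le\kappa$.*

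*(a) If $Q=Q_0+O(d)$, then $\nabla\mathcal L(Q)=O(d)$.*

*(b) Every code with distortion at most $d$ and $w\cdot R\le r_G(d;w)+d^2$ satisfies $dK=Q_0+O(d)$ and $F(K)\ge r_G(d;w)-O(d^2)$.*

*Proof:* See Appendix E. ∎

In the rest of this section, $w=\mathbf 1+d\nu$ and $a_j=\nu_{j+1}-\nu_j$. Let $K=I/d+A$ with $A=O(1)$. We expand (16), using $\det\Gamma_{T_j}=\det\Gamma\det\Theta_{P_j}$ and $\sum_{j:\ell\in P_j}a_j=\pi_\ell$. The result is
$$F(K)=b(d;\nu)+\frac{d^2}4\sum_\ell(\pi_\ell-\bar\pi)^2+\frac d2\operatorname{tr}A-\frac{d^2}4\operatorname{tr}A^2+\frac{d^2}2\sum_\ell\pi_\ell A_{\ell\ell}+O(d^3).$$
The constraint $\operatorname{tr}K^{-1}\le Ld$ gives $\operatorname{tr}A\ge d\operatorname{tr}A^2+O(d^2)$. Under this constraint,

$$F(K)\ge b(d;\nu)+\frac{d^2}2\sum_{i<k}A_{ik}^2+\frac{d^2}4\sum_\ell(A_{\ell\ell}+\pi_\ell-\bar\pi)^2+O(d^3),\tag{19}$$

with equality if $\operatorname{tr}K^{-1}=Ld$. We shall also use the identity

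$$\sum_ja_j\sum_{m>j}\operatorname{tr}(B_m)_{T_j}=\sum_m\sum_{\ell\in\mathcal F_m}(\nu_m-\pi_\ell)(B_m)_{\ell\ell},\tag{20}$$

which holds by telescoping whenever each $B_m$ is supported on $\mathcal S_m$.

### C. Achievability

As in [1], [12], we use overlapping views to cancel entries of $\Theta$. Start from a minimizer $(B_m)$ of (4), and fix $\epsilon>0$.

Every pair outside $\mathcal E_\nu$ can be written as $\{i,k\}\subseteq\mathcal S_m$ with $\pi_i=\nu_m$, for some $m$. For each such pair put $x=\theta_{ik}+\sum_{m'}(B_{m'})_{ik}$, and add to this $B_m$ the positive semidefinite matrix
$$\begin{pmatrix}x^2/\epsilon&-x\\-x&\epsilon\end{pmatrix}$$
in the rows and columns $i,k$. This cancels the $(i,k)$ entry of $\Theta+\sum_mB_m$. Since $i\notin\mathcal F_m$, it increases (20) by only $O(\epsilon)$.

Let $A$ have the off-diagonal entries of $\Theta+\sum_mB_m$ and the diagonal entries $\bar\pi-\pi_\ell+\tau$. Here $\tau=O(d)$ is chosen so that $K=I/d+A$ satisfies $\operatorname{tr}K^{-1}=Ld$. For small $d$, the matrix $K-\Theta-\sum_mB_m$ is diagonal and positive definite. Add its $\ell$th diagonal entry to the matrix $B_m$ of the first encoder that sees source $\ell$, and call the resulting matrices $\Lambda_m$.

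These form a test channel with
$$(\Lambda_1+\dots+\Lambda_j)_{T_j}=(K-\Theta)_{T_j}-\sum_{m>j}(B_m)_{T_j}.$$
For fixed $\epsilon$, the weighted sum (18) is therefore
$$F(K)+\frac{d^2}2\sum_ja_j\sum_{m>j}\operatorname{tr}(B_m)_{T_j}+O(d^3).$$
By (20) and the equality case of (19), this is $b(d;\nu)+(\Psi(\nu)+O(\epsilon))d^2+O(d^3)$. Letting $d\downarrow0$ and then $\epsilon\downarrow0$ proves the upper bound in (6) for $r_G$, and hence for $r$.

### D. Converse

For each small $d$, take a code with distortion at most $d$ and $w\cdot R\le r(d;w)+d^3$. Call $g<M$ a *break point* if $a_g>0$. A superscript $g$ marks the quantities of Section III-A for $T=T_g$ and $\beta=0$.

Since $Q_0=I+O(d)$, Lemma 5(b) and (17) give
$$K=I/d+A,\qquad A=O(1),\qquad\delta=O(d^2),$$
and $H^g_g=O(d)$ at every break point. By (17) and (19),

$$\frac{w\cdot R-b(d;\nu)}{d^2}\ge\frac12\sum_{(i,k)\in\mathcal E_\nu}A_{ik}^2+\sum_ga_g\frac{H_g^g}d-O(d).\tag{21}$$

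We construct a feasible point of (4) whose value is at most the right side of (21) plus $o(1)$.

*Step 1: Choice of the noise level.* Apply (14) with $u_0=\sqrt d$, and sum over all break points $g$ and all $j\ge g$. The total is $O(d)$, whereas $\int_{u_0}^1du/u=\frac12\log(1/d)$. Hence there is a single $u\in[\sqrt d,1]$ such that
$$\frac{\delta_j^g(u)}u=O\Big(\frac d{\log(1/d)}\Big)$$
for all these $g$ and $j$. Fix this $u$. Since $\|K\|=O(1/d)$, we have $\delta^g_j=o(d)$ and $\eta_j^g=o(1)$. By (12), $J_M^g=K_{T_g}+o(1)$.

*Step 2: The rate spent on the increments.* For $m>g$, let $\Delta_m^g=J_m^g-J_{m-1}^g\succeq0$. By (13) and the inequality $-\log x\ge1-x$,
$$H_g^g\ge\tfrac12\operatorname{tr}\big(K_{T_g}^{-1}(K_{T_g}-J^g_g)\big)-o(d)=\tfrac12\sum_{m>g}\operatorname{tr}\big(K_{T_g}^{-1}\Delta^g_m\big)-o(d).$$
Now $K_{T_g}^{-1}=d(I+O(d))$ and $H^g_g=O(d)$. So all the $\Delta_m^g$ are bounded, and

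$$\frac{H_g^g}d\ge\frac12\sum_{m>g}\operatorname{tr}\Delta_m^g-o(1).\tag{22}$$

*Step 3: One matrix for each encoder.* If $\nu_m=0$, put $B_m=0$. Otherwise let $g(m)$ be the largest break point below $m$, so that $\mathcal F_m=\mathcal S_m\cap T_{g(m)}$. Let $B_m$ be the principal submatrix of $\Delta_m^{g(m)}$ on $\mathcal F_m$, padded with zeros. The tuple $(B_m)$ is feasible in (4).

By Lemma 3(c), the diagonal entries of $\Delta_m^{g(m)}$ outside $\mathcal F_m$ are $o(1)$. This matrix is bounded and positive semidefinite, so the corresponding rows and columns are $o(1)$ as well. Apply Lemma 3(b) with $T=T_{g(m)}$, $T'=T_g$, and $j=m-1,m$. It gives

$$\Delta_m^g=(B_m)_{T_g}+o(1)\qquad\text{for every break point }g<m.\tag{23}$$

Combining (20), (22), and (23),
$$\sum_ga_g\frac{H_g^g}d\ge\frac12\sum_m\sum_{\ell\in\mathcal F_m}(\nu_m-\pi_\ell)(B_m)_{\ell\ell}-o(1).$$

*Step 4: The off-diagonal entries.* Let $(i,k)\in\mathcal E_\nu$, and let $g$ be the largest index with $\nu_g=\max\{\pi_i,\pi_k\}$. Then $i,k\in T_g$. By the definition of $\mathcal E_\nu$, no encoder $m\le g$ sees both sources. In particular $(B_m)_{ik}=0$ for $m\le g$.

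If $g<M$, then $g$ is a break point, and Lemma 3(a) gives $(J_g^g)_{ik}=\theta_{ik}+o(1)$. Since $K_{T_g}=J_g^g+\sum_{m>g}\Delta_m^g+o(1)$, it follows from (23) that
$$A_{ik}=\theta_{ik}+\sum_m(B_m)_{ik}+o(1).$$
If $g=M$, apply Lemma 3(a) with $T=\{1,\dots,L\}$, $j=M$, and $u=1$. It gives $A_{ik}=\theta_{ik}+O(\delta/d)$, so the same formula holds.

By Steps 3 and 4, the right side of (21) is at least $\Psi(\nu)-o(1)$. This proves Theorem 1. ∎

## IV. Proof of Theorem 2

Part (a) follows from Proposition 1, (17), and Lemma 5(b), applied to codes whose weighted sum rates approach $r(d;w)$. For part (b) we need one more lemma.

**Lemma 6.** *Fix $d>0$. Suppose that a sequence of codes has distortion at most $d$, rates at most $R_m+o(1)$, and defect $\delta\to0$. Then $R\in\mathcal R_G(d)$.*

*Proof:* See Appendix F. ∎

Let $q$ be the number of weights equal to 1. Then $\alpha_j=0$ for $j<q$ and $\alpha_j\ge Cd$ for $q\le j<M$. We take $C\ge1$, and no implied constant below depends on $C$.

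Consider a code with distortion at most $d$ and $w\cdot R\le r_G(d;w)+d^2$. By Lemma 5(b), $Q=dK$ equals $Q_0+O(d)$. In particular $\Lambda=K-\Theta\succ0$. We shall show that $w\cdot R\ge r_G(d;w)+\delta/4$.

### A. A Sharper Lower Bound

For $q\le j\le M$, use the construction of Section III-A with $T=T_j$ and $\beta=\Lambda_{P_j}^{-1}\Lambda_{P_j,T_j}$. Then $\beta=O(d)$, and $\tilde K-\tilde\Theta$ is the Schur complement
$$\Lambda^{(j)}=\Lambda_{T_j}-\Lambda_{T_j,P_j}\Lambda_{P_j}^{-1}\Lambda_{P_j,T_j}.$$
Write $H_j^*$ for the corresponding value of $H_j$, so that $H_M^*=0$. Define $F^*$ by replacing $(K-\Theta)_{T_j}$ in (16) with this Schur complement of $K-\Theta$. Then $F^*\ge F$, and Lemma 4 gives

$$w\cdot R\ge F^*(K)+\frac\delta2+\sum_{j=q}^{M-1}\alpha_jH_j^*.\tag{24}$$

By Lemma 5(b), the last two terms are $O(d^2)$. Hence
$$\xi:=\delta+\sum_{j=q}^{M-1}H^*_j=O(d).$$

Define $\mathcal L^*$ from $F^*$ as $\mathcal L$ was defined from $F$. The difference $\mathcal L^*-\mathcal L$ is smooth in $(Q,d)$ near $(Q_0,0)$, and its gradient in $Q$ vanishes when $Q-d\Theta$ is diagonal. So Lemma 5(a) also holds for $\mathcal L^*$.

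### B. Construction of a Test Channel

Let $j(i,k)$ be the least $j\ge q$ with $i,k\in T_j$. Define a symmetric matrix $Z$ by $Z_{ik}=\Lambda^{(j(i,k))}_{ik}$. With $O_m=T_m\setminus T_{m-1}$, block Gaussian elimination gives

$$\Lambda^{(j)}=Z_{T_q}+\sum_{m=q+1}^jZ_{T_m,O_m}Z_{O_m}^{-1}Z_{O_m,T_m},\qquad q\le j\le M,\tag{25}$$

where terms with $O_m=\emptyset$ are zero and $\Lambda^{(M)}=\Lambda$. The map $\Lambda\mapsto Z$ is thus a diffeomorphism from the positive definite matrices onto the symmetric matrices whose blocks $Z_{T_q}$ and $Z_{O_m}$ are positive definite. It is homogeneous of degree one and fixes diagonal matrices. In particular, $dZ=Q_0+O(d)$.

Call a pair $i\ne k$ *forbidden* if it is contained in none of $\mathcal S_1,\dots,\mathcal S_{j(i,k)}$. We claim that

$$Z_{ik}=O(\xi/d)\qquad\text{for every forbidden pair}.\tag{26}$$

Let $j=j(i,k)$. By (14) with $u_0=1/2$, some $u\in[1/2,1]$ has $\delta_j(u)\le2\xi$. For this $u$, (12) shows that the eigenvalues of $\tilde K^{-1}J_j$ are at most $1+O(\xi)$, and (13) shows that their product is at least $e^{-6\xi}$. All of them are therefore $1+O(\xi)$, so $J_j-\tilde K=O(\xi/d)$. Lemma 3(a) gives $(J_j-\tilde\Theta)_{ik}=O(\xi/d)$. Since $Z_{ik}=(\tilde K-\tilde\Theta)_{ik}$, this proves (26).

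Set the forbidden entries of $Z$ to zero, obtaining $Z'$. Let $\Lambda'$ be the matrix that corresponds to $Z'$ under (25). By (26), $d\Lambda'=d\Lambda+O(\xi)$. The decomposition (25) of $\Lambda'$ yields a test channel, for the following two reasons.

1. For $m>q$ we have $O_m\subseteq\mathcal S_m$, and every pair with $i\in O_m$ and $k\in T_m\setminus\mathcal S_m$ is forbidden. Hence the $m$th term of (25) is positive semidefinite and supported on $\mathcal S_m$.
2. The matrix $Z'_{T_q}$ is diagonally dominant for small $d$, and each of its nonzero off-diagonal entries lies within one of the first $q$ views. It is therefore a nonnegative diagonal matrix plus positive semidefinite $2\times2$ blocks, all of which can be assigned to the first $q$ encoders.

Let $\sigma=L-\operatorname{tr}Q^{-1}$, so that $0\le\sigma=O(d)$. Multiply the test channel by the scalar $t=1+O(\xi+\sigma)$ for which $Q'=d(\Theta+t\Lambda')$ satisfies $\operatorname{tr}(Q')^{-1}=L$. Then $Q'=Q+O(\xi+\sigma)$. By (18) and (25), the corner point of this test channel has weighted sum $F^*(Q'/d)$.

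### C. Comparison of the Two Bounds

The gradient bound for $\mathcal L^*$ gives
$$\begin{aligned}r_G(d;w)\le F^*(Q'/d)=\mathcal L^*(Q')&\le\mathcal L^*(Q)+O(d\xi+d\sigma)\\&=F^*(K)-\frac{\bar v}2\sigma+O(d\xi+d\sigma)\\&\le F^*(K)+C_1d\,\xi\end{aligned}$$
for small $d$, where $C_1$ does not depend on $C$. Choose $C\ge C_1$ and $d_0\le1/(4C_1)$. Then (24) yields
$$w\cdot R\ge r_G(d;w)+\frac\delta4.$$

Now take any minimizer of $w\cdot R$ over $\mathcal R(d)$, and apply this inequality to a sequence of codes that approaches it as in Definition 1. Since $r\le r_G$, we obtain $r(d;w)=r_G(d;w)$ and $\delta\to0$. By Lemma 6, the minimizer lies in $\mathcal R_G(d)$. This proves Theorem 2. ∎

## V. Conclusion

For nonsingular Gaussian sources and arbitrary views, we have determined the minimum weighted sum rate up to $o(d^2)$ for weights $\mathbf 1+d\nu$ with fixed $\nu$. The result contains the formula conjectured in [1] and quantifies the benefit of overlapping encoders with limited rates. For small $d$ and weights of bounded ratio, Gaussian test channels lose at most $O(d^2)$, and they attain every optimal rate tuple under the separation condition of Theorem 2(b).

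We have not determined the whole rate region. The arguments do not cover unbounded weight ratios, and they leave open whether exact optimality persists for overlapping views without the separation condition.

## Appendix A: Proof of Lemma 1

Let $U^{\mathrm g}$ be an i.i.d. zero-mean Gaussian block with covariance $K_\omega^{-1}$, and let $Y^{\mathrm g}=EU^{\mathrm g}+N$. After conditional means given $\omega$ are subtracted, the time-averaged second moments of $(U,Y)$ equal those of $(U^{\mathrm g},Y^{\mathrm g})$.

Apply to the centred variables the linear estimator that is optimal for estimating $U_T^{\mathrm g}$ from $(Y^{\mathrm g},U^{\mathrm g}_{T^c})$. Its average error covariance is $(K_\omega+S)_T^{-1}$. The conditional mean does at least as well in the semidefinite order, which proves the left inequality of (8).

By the maximum entropy bound, $h(Y,U_{T^c}|\omega)\le h(Y^{\mathrm g},U^{\mathrm g}_{T^c})$. Hence
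$$\begin{aligned}h(U_T|\omega,Y,U_{T^c})&=h(U|\omega)+h(N)-h(Y,U_{T^c}|\omega)\\&\ge h(U_T^{\mathrm g}|Y^{\mathrm g},U_{T^c}^{\mathrm g})-\delta_\omega,\end{aligned}$$
which is (9). The left side is at most $\frac12\log\det(2\pi e(K')^{-1})$. So the eigenvalues of $(K_\omega+S)_T^{-1}K'$ have product at most $e^{2\delta_\omega}$. Each is at least 1, so each is at most $e^{2\delta_\omega}$. This completes (8).

For (10), let $Y^{(t)}$ be an observation with precision $tS$. The I-MMSE formula [15], applied conditionally on $\omega$, states that

$$\frac{d}{dt}I(U;Y^{(t)}|\omega)=\frac12\operatorname{tr}\big(S\operatorname{cov}(U|\omega,Y^{(t)})\big).\tag{27}$$

For $0\le t\le1$, the left inequality of (8) gives $K(U|\omega,Y^{(t)})+(1-t)S\preceq K'$. The right side of (27) is therefore at least $\frac12\operatorname{tr}\big(S(K'-(1-t)S)^{-1}\big)$. Integrating over $[0,1]$ proves (10). ∎

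## Appendix B: Proof of Lemma 2

The chain in (12) holds because additional conditioning reduces the error covariance. Next apply (8) in the coordinates $(X_T,V)$, with $\omega=W$ and the observation $Y_u$. It gives
$$\tilde K/u\preceq K(X_T|V,Y_u,W)\preceq e^{2\delta}\tilde K/u,$$
which is the rest of (12).

Define
$$\gamma(u)=h(X_T|V,Y_u,W^j)-\tfrac12\log\det(2\pi e\,u\tilde K^{-1}).$$
Conditioning on all of $W$ and using (9) shows that $\gamma(u)\ge-\delta$. By (8), $h(X_T|V,W)\le\frac12\log\det(2\pi e\tilde K^{-1})$, so $\gamma(1)\le H_j$.

Let $K^\circ=J_j(u)+s\tilde K$. By (10),
$$\begin{aligned}h(X_T|V,W^j)&=h(X_T|V,Y_u,W^j)+I(X_T;Y_u|V,W^j)\\&\ge\tfrac12\log\det\big(2\pi e(K^\circ)^{-1}\big)-\delta_j(u)+\tfrac12\log\frac{\det K^\circ}{\det J_j(u)}.\end{aligned}$$
Together with $\gamma(1)\le H_j$, this is (13).

Finally, (27) and $ds/du=-1/u^2$ give
$$u\gamma'(u)=\tfrac12\operatorname{tr}\big(\tilde K(uK^\circ)^{-1}-I\big)\ge\tfrac12\log\det\big(\tilde K(uK^\circ)^{-1}\big)=\gamma(u)+\delta_j(u).$$
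Thus $(\gamma(u)/u)'\ge\delta_j(u)/u^2$. Integrate from $u_0$ to 1, and use $\gamma(1)\le H_j$ and $\gamma(u_0)\ge-\delta$. This proves (14). ∎

## Appendix C: Proof of Lemma 3

Let $K^\circ=J_j+s\tilde K$. By (12), $\|K^\circ\|\le e^{2\delta}\|\tilde K\|/u$. We apply Lemma 1 to $U=X_T$ and $\omega=(V,Y_u,W^j)$, for which the precision is $K^\circ$ and the defect is $\delta_j$.

(a) Given $(V,Y_u)$ and no messages, $X_T$ is Gaussian and independent over time, with precision $\tilde\Theta+s\tilde K\preceq\tilde K/u$. Let $c$ be the $(i,k)$ entry of this precision matrix, so $|c|\le\|\tilde K\|/u$. Let $Y$ be an observation of $(X_i,X_k)$ with precision
$$S=\begin{pmatrix}|c|&-c\\-c&|c|\end{pmatrix}.$$
Given $(V,Y_u,Y,X_{T\setminus\{i,k\}})$, the blocks $X_i$ and $X_k$ are independent, because their Gaussian precision matrix is diagonal.

Given the same data, each of $W_1,\dots,W_j$ is a function of $X_i$ alone or of $X_k$ alone. Conditioning on $W^j$ therefore restricts to a product set and preserves independence. So the matrix $K'$ of Lemma 1 for the coordinates $\{i,k\}$ is diagonal.

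By (8), $K'-(K^\circ_{\{i,k\}}+S)$ has norm at most $(e^{2\delta_j}-1)(\|K^\circ\|+2|c|)$. More precisely, it is positive semidefinite with diagonal entries at most $(e^{2\delta_j}-1)(\|K^\circ\|+|c|)\le2\eta_j$. Its off-diagonal entry is thus at most $2\eta_j$ in absolute value. That entry is $c-K^\circ_{ik}=-(J_j-\tilde\Theta)_{ik}$.

(b) With $S=0$, (8) gives $K^\circ_{T'}\preceq J_j'+sK_{T'}\preceq e^{2\delta_j}K^\circ_{T'}$. Subtract $K^\circ_{T'}$.

(c) Let $T'=T\setminus\mathcal S_m$, which we may assume nonempty. The message $W_m$ is a function of the sources outside $T'$, so $J'_m=J'_{m-1}$. By (b),
$$(J_m)_{T'}\preceq J'_m=J'_{m-1}\preceq(J_{m-1})_{T'}+\eta_{m-1}I.\qquad∎$$

## Appendix D: Proof of Lemma 4

We have
$$\sum_{m>j}R_m\ge H(W|W^j)=h(V|W^j)-h(V|W)+H_j.$$
If $P$ is empty, the logarithm in (15) vanishes and the claim follows. Assume that $P$ is nonempty.

Since $\det\operatorname{cov}(V|W)=\det\tilde K/\det K$,
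$$h(V|W)\le\frac12\log\frac{(2\pi e)^{|P|}\det\tilde K}{\det K}.$$
The block $V$ is a linear function of $X_T$ plus Gaussian noise with covariance $\Theta_P^{-1}$. This noise is independent of $(X_T,W^j)$, because $W^j$ is a function of $X_T$. Thus $V$ is equivalent to an observation of $X_T$ with precision $S=\tilde\Theta-\Gamma_T^{-1}$, and
$$h(V|W^j)=\tfrac12\log\det(2\pi e\,\Theta_P^{-1})+I(X_T;V|W^j).$$
By (12) with $u=1$, $K(X_T|V,W^j)\preceq e^{2\delta}\tilde K$. So (10) gives
$$I(X_T;V|W^j)\ge-\frac12\sum_i\log(1-e^{-2\delta}x_i),$$
where the $x_i$ are the eigenvalues of $S\tilde K^{-1}$.

The distortion constraint implies $K\succeq I/(Ld)$. Hence $S\preceq\tilde\Theta\preceq Ld\|\Theta\|\tilde K$, and $0\le x_i\le Ld\|\Theta\|\le1/2$. On this range,
$$-\log(1-e^{-2\delta}x)\ge-\log(1-x)-4\delta x.$$
Combining these estimates,
$$h(V|W^j)-h(V|W)\ge\frac12\log\frac{\det K}{\det\Theta_P\det(\tilde K-S)}-2L^2\|\Theta\|d\,\delta.$$
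Substituting $\det\Theta_P=\det\Gamma_T/\det\Gamma$ and $\tilde K-S=\Gamma_T^{-1}+\tilde K-\tilde\Theta$ gives (15). ∎

## Appendix E: Proof of Lemma 5

Up to a term independent of $Q$, the function $F(Q/d)$ equals
$$f_d(Q)=\frac{w_M}2\log\det Q-\frac12\sum_j\alpha_j\log\det(Q_{T_j}-d\Sigma_j).$$
We have $f_d\ge f_0$. Also, $f_d$ is smooth in $(Q,d)$ near $(Q_0,0)$, with bounds that are uniform in $w$. In terms of $D=Q^{-1}$,
$$f_0=-\frac12\log\det D-\frac12\sum_j\alpha_j\log\det D_{P_j},$$
which is convex in $D$. Since $v_\ell=1+\sum_{j:\ell\in P_j}\alpha_j$, its gradient at $D_0=Q_0^{-1}$ is $-\frac{\bar v}2I$. Thus $f_0(Q)+\frac{\bar v}2\operatorname{tr}Q^{-1}$ is stationary at $Q_0$, and (a) follows by smoothness.

For (b), first consider the diagonal matrix $tQ_0/d$, and assign each diagonal entry to the first encoder that sees the corresponding source. Since $\operatorname{tr}D_0=L$, we can choose $t=1+O(d)$ so that $Q_1=tQ_0+d\Theta$ has $\operatorname{tr}Q_1^{-1}=L$. By (18) and part (a),
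$$r_G(d;w)\le F(Q_1/d)=\mathcal L(Q_1)=F(Q_0/d)+O(d^2).$$

Now take a code as in (b), and let $Q=dK$. By (17), $f_d(Q)\le f_d(Q_0)+O(d^2)$. Let $x$ be the Frobenius norm of $D-D_0$. Since $\operatorname{tr}D\le L=\operatorname{tr}D_0$, the strong convexity of $-\log\det$ on $\{0\prec D\preceq LI\}$ gives
$$f_0(Q)-f_0(Q_0)\ge\frac{x^2}{4L^2}.$$
As $f_0(Q)\le f_d(Q)\le f_0(Q_0)+O(d)$, we get $x=O(\sqrt d)$. So $Q$ lies in a neighbourhood of $Q_0$ on which $f_d-f_0$ is $O(d)$-Lipschitz. Therefore
$$\frac{x^2}{4L^2}-O(dx)\le f_d(Q)-f_d(Q_0)\le O(d^2).$$
It follows that $x=O(d)$, and that $F(K)\ge F(Q_0/d)-O(d^2)\ge r_G(d;w)-O(d^2)$. ∎

## Appendix F: Proof of Lemma 6

Along the sequence, $K\succeq\Theta$ and $\frac12\log\det(\Gamma K)\le\sum_mR_m+o(1)$. So $K$ is bounded, and we may assume that $K\to K^*$, where $\operatorname{tr}(K^*)^{-1}\le Ld$.

Let $\mathcal Q$ be the set of tuples that satisfy (2) for some test channel with $\Theta+\sum_m\Lambda_m=K^*$. It is contained in $\mathcal R_G(d)$ and is upward closed. It is closed because these test channels form a compact set, and it is convex because $\log\det$ is concave. By the separation theorem, it suffices to find for each $w\ge0$ a point $R'\in\mathcal Q$ with $w\cdot R'\le w\cdot R$.

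Label the encoders so that $w_1\le\dots\le w_M$, and take $T=\{1,\dots,L\}$. Choose $u_0\to0$ with $\delta/u_0\to0$. The quantities $H_j$ are bounded, so (14) provides $u\in[u_0,1]$ with $\sum_j\delta_j(u)/u\to0$. Then every $\eta_j$ tends to zero, and $J_M\to K^*$ by (12).

Along a further subsequence, $J_m-J_{m-1}$ converges to some $\Lambda_m\succeq0$. By Lemma 3(c), $\Lambda_m$ is supported on $\mathcal S_m$, and $\Theta+\sum_m\Lambda_m=K^*$. Let $R'\in\mathcal Q$ be the corner point (3) of this test channel. Since $H_j\le\sum_{m>j}R_m+o(1)$, the limit of (13) is
$$\sum_{m>j}R_m\ge\sum_{m>j}R'_m,\qquad0\le j<M.$$
Summation by parts gives $w\cdot R\ge w\cdot R'$. ∎

## Appendix G: Proof of Corollary 2

Take $\nu_m=0$ for $m\le M_0$ and any $\nu_m>0$ for $m>M_0$, relabelling the latter encoders if necessary. Then $\pi_\ell=0$ for all $\ell$, $b(d;\nu)=r_C(d)$, and $\mathcal E_\nu=\mathcal E(\mathbb S_0)$. Moreover $\mathcal F_m=\mathcal S_m$ for $m>M_0$, and $\mathcal F_m$ is empty otherwise. By Theorem 1, every $R\in\mathcal R(d)$ that meets the rate limits satisfies
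$$\sum_mR_m\ge r_C(d)+\Big(\Psi(\nu)-\sum_{m>M_0}\nu_mc_m\Big)d^2+o(d^2).$$
The expression in parentheses is the Lagrange dual function of the convex program (7) for the constraints $\frac12\operatorname{tr}B_m\le c_m$. These hold strictly at $B_m=0$, so the supremum of the dual function is $\psi(c)$. Raising all multipliers by $\epsilon$ lowers the dual function by at most $\epsilon\sum_mc_m$, so strictly positive multipliers suffice. This proves the lower bound.

For the upper bound, take matrices $B_m$ that satisfy the trace constraints strictly and whose value in (7) is arbitrarily close to $\psi(c)$. Apply the construction of Section III-C to them. It changes only the matrices of the encoders $m\le M_0$. Hence, for small $d$, the corner point (3) has
$$R_m=\frac d2\operatorname{tr}B_m+O(d^2)\le c_md,\qquad m>M_0.$$
Its sum rate is
$$\frac12\log\det(\Gamma K)=r_C(d)+\frac{d^2}2\sum_{(i,k)\in\mathcal E(\mathbb S_0)}\Big(\theta_{ik}+\sum_{m>M_0}(B_m)_{ik}\Big)^2+O(d^3).\qquad∎$$
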